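# SHARP VARIANCE LIMITS FOR RANDOMIZED QUADRATURE WITH POLYNOMIALLY MANY POINTS

Claude

*Autonomous unpublished manuscript*

The fast convergence of scrambled nets appears only when the sample size $n$ is enormous compared with the dimension $s$. This paper studies the earlier regime in which $s\to\infty$ and $s^m\ll n\ll s^{m+1}$ for a fixed integer $m$. There, scrambled $(0,s)$-sequences remove the ANOVA effects of order at most $m$. Consider equal-weight rules that are invariant under shifts and coordinate permutations and are asymptotically never worse than Monte Carlo. Every such rule retains the Monte Carlo variance of the effects of order $2m+2$ and higher, up to an error $o(1/n)\int|\nabla f|^2$. We construct rules of this kind that attain the bound for all $f$ with square integrable gradient when $m\le2$, and for all multilinear $f$ when $m$ is arbitrary.

We also find the asymptotic minimax mean squared error, with its constant, over all randomized algorithms, including adaptive and nonlinear ones. The result holds for every $m$ on Haar, Legendre and Hermite classes whose weights are nondecreasing in the total degree. It holds for $m\le2$ on isotropic and mixed Sobolev classes of order one. For standard Gaussian inputs and $E|\nabla f|^2\le1$, the minimax mean squared error is $(1+o(1))/((2m+2)n)$.

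*AMS subject classifications.* Primary 65C05, 65D32; secondary 62C20, 62K15.

*Key words and phrases.* Effective dimension, gain coefficient, integration, minimax, orthogonal array sampling, quasi-Monte Carlo.

## 1. Introduction.

Let $f$ be square integrable on the unit cube of dimension $s$, with integral $I$ and variance $\sigma^2$. An average over $n$ independent points estimates $I$ with variance $\sigma^2/n$. Owen (1997) proved that scrambled $(\lambda,0,m,s)$-nets have variance $O(n^{-3}(\log n)^{s-1})$ for smooth $f$, and that they never lose to Monte Carlo by more than a factor $1+e$. He also noted that this rate needs about $s^s$ points to appear. With about $s^m$ points, the net removes the ANOVA effects involving at most $m$ variables and does little about the others. For large $s$, only the second situation is met. One would like to know whether the cutoff at $m$ belongs to nets or to the integration problem itself.

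We take up this question for a fixed integer $m\ge0$ in the regime

$$s\to\infty,\qquad n/s^m\to\infty,\qquad n/s^{m+1}\to0.\tag{1.1}$$

In the settings below, the best possible cutoff is $2m+1$.

The first answer concerns individual integrands. Theorem 1 treats equal-weight rules that have the usual symmetries and are asymptotically never worse than Monte Carlo. For every $m$, their variance satisfies

$$nV(\hat I)\ \ge\ \sum_{|u|\ge2m+2}\sigma_u^2-o(1)\int|\nabla f|^2,\tag{1.2}$$

where the $\sigma_u^2$ are the ANOVA variances. For $m\le2$, Theorem 4 gives one sequence of such rules that attains (1.2) for all $f$ with square integrable gradient. In particular, slightly more than $s$ points remove three-way interactions of any shape, and slightly more than $s^2$ points remove five-way interactions. For larger $m$, the bound is attained for multilinear $f$.

The second answer concerns all algorithms. Theorem 5 gives the limit of $n$ times the minimax mean squared error. It covers three families of graded classes for every $m$, and two Sobolev classes for $m\le2$. One of the Sobolev classes is built from the mixed derivatives in Owen's theorem. In each case an unbiased equal-weight rule is asymptotically minimax.

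The lower bounds hold for every $m$, but we have not matched them for effects of arbitrary shape when $m\ge3$. The constants in the construction are also very large, so it identifies the limit without supplying a practical method.

Section 2 sets out definitions and elementary lemmas. Section 3 proves the two lower bounds. Section 4 builds the rules, and Section 5 shows that they are optimal. Section 6 compares them with scrambled nets on an example. Section 7 relates the results to earlier work.

## 2. Background.

Points are written $X=(X^1,\dots,X^s)$, and $u$ denotes a subset of $\{1,\dots,s\}$. The $L^2$ norm is $\|\cdot\|_2$. Integration is against the uniform distribution on $[0,1)^s$, except in the Gaussian class below.

### 2.1. *ANOVA and gain coefficients.*

Write $f=\sum_u\alpha_u$ for the ANOVA decomposition. The effect $\alpha_u$ has order $|u|$, and for $u\ne\emptyset$ its variance is $\sigma_u^2=\|\alpha_u\|_2^2$. Put

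$$\sigma^2_{\ge k}=\sum_{|u|\ge k}\sigma_u^2,\qquad D(f)=\int|\nabla f|^2\,dX.$$

Let $f^{(p)}$ be the average of $f$ over the cells of the grid with side $1/p$. Cosine expansions, on the whole cube and on each cell, give

$$\pi^2\sum_u|u|\,\sigma_u^2\le D(f),\qquad \|f-f^{(p)}\|_2^2\le\frac{D(f)}{\pi^2p^2}.\tag{2.1}$$

**DEFINITION 1.** A *rule* is an average $\hat I=n^{-1}\sum_{i=1}^nf(X_i)$ over random points, chosen without reference to $f$, each having the distribution of integration. It is *$\varepsilon$-safe* if $nV(\hat I)\le(1+\varepsilon)\sigma^2$ for all $f\in L^2$. A sequence of rules is *safe* if this holds with $\varepsilon\downarrow0$.

A rule on the cube is *symmetric* if the joint law of its points is unchanged by permuting the coordinates and by adding a common vector to all the points. The addition may be modulo 1 or digitwise in some base.

A random permutation and a random shift make any rule on the cube symmetric, and they preserve safety.

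For a symmetric rule, expand $f$ in the characters $\chi$ of the chosen addition. These are complex exponentials or Walsh functions. Each is a product of univariate characters, and its order is the number of nonconstant factors. The effect $\alpha_u$ collects the characters whose nonconstant factors are exactly those in $u$. By shift invariance, the sample means of distinct characters are uncorrelated. Therefore

$$nV(\hat I)=\sum_{\chi\ne1}\Gamma_\chi|\langle f,\chi\rangle|^2,\qquad \Gamma_\chi=1+\frac1n\sum_{i\ne i'}E\,\chi(X_i)\overline{\chi(X_{i'})}\ \ge0.\tag{2.2}$$

The rule is $\varepsilon$-safe exactly when all these gains $\Gamma_\chi$ are at most $1+\varepsilon$.

### 2.2. *Smoothness classes.*

Each class is the unit ball of a seminorm $\|\cdot\|$ that is diagonal in a tensor product orthonormal basis.

In the three *graded* classes, each univariate basis function has a degree, the constant has degree 0, and degrees add in products. Let $f_d$ be the component of $f$ of total degree $d$. For fixed weights $0<\omega_1\le\omega_2\le\cdots$, put

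$$\|f\|^2=\sum_{d\ge1}\omega_d\|f_d\|_2^2.$$

**(H)** The Haar basis in base 2, where a wavelet supported on an interval of length $2^{-k}$ has degree $k+1$. The total degree is $|u|+|\kappa|$ in the notation of Owen (1997). The choice $\omega_d=4^{rd}$ gives mixed smoothness classes of the type studied by Heinrich, Hickernell and Yue (2004).

**(L)** The Legendre polynomials on $[0,1)$.

**(G)** The Hermite polynomials, with integration against the standard normal distribution on $R^s$. For $\omega_d=d$, one has $\|f\|^2=E|\nabla f|^2$.

The two *Sobolev* classes use the basis $1,\sqrt2\cos\pi x,\sqrt2\cos2\pi x,\dots$.

**(S)** $\|f\|^2=D(f)$. Here we put $\omega_k=\pi^2k$.

**(M)** $\|f\|^2=\sum_{u\ne\emptyset}\gamma^{-|u|}\|\partial^{|u|}\alpha_u/\partial X^u\|_2^2$, for a fixed $0<\gamma<\pi^2$. Here we put $\omega_k=(\pi^2/\gamma)^k$.

In all five classes, let $\phi$ be the first nonconstant univariate basis function, and let $\phi_u=\prod_{j\in u}\phi(X^j)$. Then $\|\phi_u\|^2=\omega_{|u|}$. Also, $\phi^2$ is a finite combination of basis functions.

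**DEFINITION 2.** An *algorithm* evaluates $f$ at no more than $n$ points and returns a number $A(f)$. The points and the output may depend measurably on a random seed and on the values already seen. The minimax risk of a class is

$$R(n,s)=\inf_A\ \sup_{\|f\|\le1}E\big(A(f)-I(f)\big)^2.$$

### 2.3. *Elementary lemmas.*

Let $p$ be prime, let $Q$ be a power of $p$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_Q$ to $\mathbb F_p$. Write $e_p(y)=\exp(2\pi iy/p)$. The first lemma is Weil's bound [Lidl and Niederreiter (1997), Theorem 5.38].

**LEMMA 1.** *If $P\in\mathbb F_Q[z]$ has degree $d\ge1$ not divisible by $p$, then $\big|\sum_{z\in\mathbb F_Q}e_p(\mathrm{Tr}\,P(z))\big|\le(d-1)\sqrt Q$.*

The other two lemmas concern sampling without replacement.

**LEMMA 2.** *Let $\rho_1,\dots,\rho_q\in[-1,1]$ satisfy $|\sum_j\rho_j|\le B\sqrt q$, and let $1\le w\le q$. The mean of $\prod_{j\in W}\rho_j$ over all subsets $W$ of size $w$ has absolute value at most $(e^{2B+1}w/q)^{w/2}$.*

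PROOF. The sum of these products is the coefficient of $\zeta^w$ in $\prod_j(1+\zeta\rho_j)$. Since $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$, this polynomial has modulus at most $\exp(B\sqrt w+w/2)$ on the circle $|\zeta|=\sqrt{w/q}$. Apply Cauchy's estimate and divide by $\binom qw\ge(q/w)^w$. $\square$

**LEMMA 3.** *Let $k$ be even with $2\le k\le w\le s$. Let $y_{lj}$, for $l\le w$ and $j\le s$, be complex numbers of modulus at most 1. Put $\rho_l=s^{-1}\sum_jy_{lj}$ and $\rho=\max_l|\rho_l|$. The mean of $\prod_ly_{lj_l}$ over distinct $j_1,\dots,j_w$ equals*

$$\theta\Big(\prod_l\rho_l+B\Big),\qquad\text{where}\quad1\le\theta\le w^w,\quad|B|\le\tfrac12\rho^k+C_ws^{-k/2}.$$

PROOF. Take $\theta=s^w/(s(s-1)\cdots(s-w+1))$. Inclusion–exclusion writes the sum over distinct indices as a combination, over partitions of $\{1,\dots,w\}$, of sums in which the indices agree within each block and are otherwise free. The coefficients depend only on the partition. The partition into singletons contributes $s^w\prod_l\rho_l$.

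A partition with $w-r$ blocks has at least $w-2r$ singletons. After division by $s^w$, its sum is at most $s^{-k/2}$ in modulus if $r\ge k/2$, and at most $s^{-r}\rho^{k-2r}$ if $1\le r<k/2$. By Young's inequality, the latter is at most $\eta\rho^k+C_\eta s^{-k/2}$ for any $\eta>0$. Choose $\eta$ small in terms of $w$. $\square$

## 3. Lower bounds.

We begin with rules. Safety on a few characters of order $2m+2$ forces the points to be nearly uncorrelated, and this determines the gains at that order and above.

**THEOREM 1.** *Let $m\ge0$ and $2m+2\le K\le s$. For a symmetric $\varepsilon$-safe rule and any character $\chi$ of order between $2m+2$ and $K$,*

$$|\Gamma_\chi-1|\le C_K(\varepsilon+n/s^{m+1}).$$

*Consequently, a safe sequence of symmetric rules with $n/s^{m+1}\to0$ satisfies (1.2), uniformly over $f$ with $D(f)<\infty$.*

PROOF. Put $k=2m+2$. For a nonconstant univariate character $\psi$ and $i\ne i'$, let

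$$\rho_{ii'}(\psi)=\frac1s\sum_{j=1}^s\psi(X_i^j)\overline{\psi(X_{i'}^j)}.$$

By permutation invariance, each term of $\Gamma_\chi$ in (2.2) may be averaged over all placements of the factors of $\chi$ on distinct coordinates. Lemma 3 applies to that average.

First take a character with $m+1$ factors $\psi$ and $m+1$ factors $\bar\psi$. The product of the $\rho_l$ is $|\rho_{ii'}(\psi)|^k$. Hence the average has real part at least $\frac12|\rho_{ii'}(\psi)|^k-Cs^{-k/2}$. The gain of this character is at most $1+\varepsilon$, and so

$$\frac1n\sum_{i\ne i'}E|\rho_{ii'}(\psi)|^k\le2\varepsilon+2Cns^{-k/2}.\tag{3.1}$$

Now let $\chi$ have nonconstant factors $\psi_1,\dots,\psi_w$, with $k\le w\le K$. Lemma 3 bounds the modulus of its average by

$$C_K\Big(\sum_l|\rho_{ii'}(\psi_l)|^k+s^{-k/2}\Big).$$

Summing over $i\ne i'$ and using (3.1) proves the first claim.

Write $\delta=C_K(\varepsilon+n/s^{m+1})$. By (2.2) and (2.1),

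$$nV(\hat I)\ge\sigma^2_{\ge k}-\delta\sigma^2-\sigma^2_{\ge K+1}\ge\sigma^2_{\ge k}-(\delta+1/K)D(f)/\pi^2.$$

Let $s\to\infty$ and then $K\to\infty$. $\square$

The second bound assumes neither safety nor symmetry, and it allows any algorithm.

**THEOREM 2.** *Let $m\ge0$, $n\to\infty$ and $n/s^{m+1}\to0$. In each of the five classes,*

$$\liminf nR(n,s)\ge1/\omega_{2m+2}.$$

PROOF. Put $k=2m+2$. Let $v,v'$ run over the $N=\binom s{m+1}$ subsets of size $m+1$, so that $n/N\to0$. With independent standard normal coefficients $g$, define the random integrand

$$F=\frac1N\sum_{v,v'}g_{vv'}\phi_v\phi_{v'}+n^{-1/4}g_0\,\frac1N\sum_v\phi_v^2.$$

*The size of $F$.* The disjoint pairs $v,v'$ contribute $\sum_{|u|=k}G_u\phi_u$, where the $G_u$ are independent, identically distributed centered normals. Their variances sum to the proportion of disjoint pairs, which tends to 1. By the law of large numbers, the squared seminorm of this part tends to $\omega_k$ in probability.

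The seminorms $\|\phi_v\phi_{v'}\|$ are bounded uniformly in $s$. Thus the overlapping pairs have expected squared seminorm $O(1/s)$, and the last term has expected squared seminorm $O(n^{-1/2})$. It follows that $\|F\|^2\to\omega_k$ in probability.

*Linear estimates.* Fix points $x_1,\dots,x_n$ and real weights $a_i$. Let $M$ be the symmetric matrix with entries

$$M_{vv'}=\frac1N\sum_ia_i\phi_v(x_i)\phi_{v'}(x_i),$$

and let $\tau$ be its trace. Its rank is at most $n$, so $\sum M_{vv'}^2\ge\tau^2/n$. Since the $\phi_v$ are orthonormal,

$$\begin{aligned}E\Big(\sum_ia_iF(x_i)-I(F)\Big)^2&=\sum_{v,v'}\Big(M_{vv'}-\frac{1_{v=v'}}N\Big)^2+n^{-1/2}(\tau-1)^2\\&\ge\Big(\frac1n-\frac1N\Big)\tau^2+n^{-1/2}(\tau-1)^2\\&\ge\Big(\frac{nN}{N-n}+\sqrt n\Big)^{-1}.\end{aligned}$$

Call the last expression $\nu$. Then $n\nu\to1$.

*General algorithms.* Fix $c>\sqrt{\omega_k}$, run an algorithm on $F/c$, and let $Z$ be its error. Conditioning a Gaussian vector on a linear functional leaves it Gaussian, with a covariance that does not depend on the value observed. Apply this fact one evaluation at a time. Given the seed and all the data, $I(F)$ is normal, and its variance is the least linear error for the points that were used. This variance is at least $\nu$.

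It follows that $P(Z^2>y)\ge P(\nu g^2/c^2>y)$ for all $y$, where $g$ is standard normal. With $\delta=P(\|F\|>c)$, the worst mean squared error of the algorithm on the unit ball is at least

$$E\big(Z^21_{\|F\|\le c}\big)\ge\frac\nu{c^2}\int_0^\infty\big(P(g^2>y)-\delta\big)_+\,dy.$$

The integral tends to 1 because $\delta\to0$. Finally let $c^2\downarrow\omega_k$. $\square$

## 4. Construction of the rules.

Throughout this section we assume that

$$p=2\text{ and }m\ge0,\qquad\text{or}\qquad p\text{ is an odd prime and }0\le m\le2.\tag{4.1}$$

A point consists of $J$ digits $Y\in\mathbb F_p^J$, uniformly distributed, and an independent variable $U$ from an arbitrary probability space. The character $\chi_a(Y)=e_p(a\cdot Y)$ has *digit order* equal to the number of nonzero $a_j$. Let $\Pi$ be the orthogonal projection onto the characters of digit order at most $2m+1$.

The construction has two steps. An algebraic array with $O(J^m)$ rows has gains near 1 at high orders and bounded gains at low orders. We then double the array a bounded number of times, each time adjoining a very weakly correlated copy. Correlations of size $\delta$ change a gain of order $w$ by a factor $1+O(\delta^w)$. After about $\delta^{-w-1/2}$ doublings, order $w$ can be suppressed while all higher orders are nearly unchanged.

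### 4.1. *The base array.*

Let $\mathcal E=\{1,3,\dots,2m-1\}$ if $p=2$, and $\mathcal E=\{1,\dots,m\}$ otherwise. For $\xi\in\mathbb F_Q^{\mathcal E}$, put $P_\xi(z)=\sum_{r\in\mathcal E}\xi_rz^r$. The array has $Q^m$ rows $\xi$, columns labeled by nonzero $z\in\mathbb F_Q$, and entries $\mathrm{Tr}\,P_\xi(z)$.

Consider lists of distinct nonzero $z_1,\dots,z_w\in\mathbb F_Q$ with nonzero coefficients $c_1,\dots,c_w\in\mathbb F_p$. Call such a list a *survivor* of order $w$ if

$$\sum_{j=1}^wc_jz_j^r=0\qquad\text{for all }r\in\mathcal E.\tag{4.2}$$

The mean of $\prod_je_p(c_j\mathrm{Tr}\,P_\xi(z_j))$ over the rows is 1 for a survivor and 0 otherwise. Let $G_w$ be $Q^m$ times the probability that a uniformly random list of length $w$ is a survivor.

**LEMMA 4.** *Assume (4.1), $Q\ge22$ and $Q-1\ge e^{6m+2}J$. For $1\le w\le J$,*

$$G_w\le3\quad\text{if }w\le2m,\qquad|G_w-1|\le C_mQ^{-1/2}\quad\text{if }w\ge2m+1.$$

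PROOF. If $m=0$, every $G_w$ equals 1. Suppose that $m\ge1$.

For $p=2$, squaring extends (4.2) to all $1\le r\le2m$. The Vandermonde determinant then rules out survivors of order at most $2m$.

For odd $p$ there are no survivors of order 1. If $m=1$ and $w=2$, the other entries determine $z_1$, so $G_2\le Q/(Q-2)$. If $m=2$ and $2\le w\le4$, fix everything except $z_1,z_2$. The equations become $c_1z_1+c_2z_2=y$ and $c_1z_1^2+c_2z_2^2=y'$. Eliminating $z_2$ gives

$$c_1(c_1+c_2)z_1^2-2c_1yz_1+y^2-c_2y'=0.$$

This has at most two roots unless $c_1+c_2=y=0$, and that case would force $z_1=z_2$. Hence $G_w\le2Q^2/(Q-4)^2\le3$.

For the higher orders, put

$$\rho_\xi(z)=\frac1{p-1}\sum_{c\ne0}e_p(c\,\mathrm{Tr}\,P_\xi(z))\in[-1,1].$$

Then $G_w=1+\sum_{\xi\ne0}E\prod_{j=1}^w\rho_\xi(z_j)$. With $q=Q-1$, Lemma 1 gives

$$\Big|\sum_{z\ne0}\rho_\xi(z)\Big|\le(2m-2)\sqrt Q+1\le3m\sqrt q\qquad(\xi\ne0).$$

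By Lemma 2, $|G_w-1|\le Q^m(e^{6m+1}w/q)^{w/2}$. This bound decreases in $w$ as long as $e^{6m+1}w/q\le1/e$, which covers all $w\le J$. At $w=2m+1$ it is at most $C_mQ^{-1/2}$. $\square$

### 4.2. *Negative correlation on the survivors.*

A *profile* is a random function $g(z,c)$ of $z\in\mathbb F_Q$ and nonzero $c\in\mathbb F_p$, with $|g|\le1$ and $g(z,-c)=\overline{g(z,c)}$. Its *value* on a list is

$$\mathrm{Re}\,E\prod_{j=1}^wg(z_j,c_j).$$

A mixture of profiles is a profile, and its value is the corresponding mixture of values.

**LEMMA 5.** *Assume (4.1). There is $\beta>0$, depending only on $p$, with the following property. For every $Q$ and every $1\le w\le2m+1$, some profile has value at most $-\beta$ on all survivors of order $w$.*

PROOF. For odd $w$, take $g=-1$. For $p=2$ and even $w$, there are no survivors. It remains to treat odd $p$ and $w\in\{2,4\}$. Call $\mathbf c=(c_1,\dots,c_w)$ *paired* if its entries can be split into pairs $\{c,-c\}$.

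*A profile for unpaired coefficients.* Take angles $\vartheta_1,\dots,\vartheta_{(p-1)/2}$, and set $\vartheta_{-c}=-\vartheta_c$. The sum $\Theta_{\mathbf c}=\sum_j\vartheta_{c_j}$ is an integer combination of these angles. It vanishes identically exactly when $\mathbf c$ is paired. Give the angles the density

$$1-p^{-w}\sum_{\mathbf c\ \mathrm{unpaired}}\cos\Theta_{\mathbf c}$$

with respect to the uniform distribution, and let $g_1(z,c)=\exp(i\vartheta_c)$. By orthogonality of cosines, the value of $g_1$ is at most $-p^{-w}/2$ on unpaired lists. It is 1 on paired lists.

If $w=2$, then $m\ge1$, and a paired survivor would have $z_1=z_2$. So $g_1$ suffices.

*Paired survivors of order 4.* Here $m=2$, and after reordering $\mathbf c=(c,-c,d,-d)$. The equations (4.2) read

$$c(z_1-z_2)=d(z_4-z_3)\ne0,\qquad c(z_1^2-z_2^2)=d(z_4^2-z_3^2).$$

Division gives $z_1+z_2=z_3+z_4$. The two pairs therefore have the same midpoint, and their differences are proportional over $\mathbb F_p$. All four labels lie on one affine $\mathbb F_p$-line.

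*A profile for collinear labels.* Choose $y\in\mathbb F_Q$ and $y_0\in\mathbb F_p$ uniformly and independently, and define the real function

$$h(z)=-\sum_{d\ne0}e_p\big(d(\mathrm{Tr}(yz)+y_0)\big).$$

For distinct $z_1,\dots,z_r$,

$$E\prod_{j=1}^rh(z_j)=(-1)^r\,\#\Big\{d\in(\mathbb F_p\setminus\{0\})^r:\ \sum_jd_j=0,\ \sum_jd_jz_j=0\Big\}.$$

This is zero for $r=1,2$. For $r=3$ it is at most zero, and it equals $-(p-1)$ for collinear labels. For $r=4$ it is at most $p^3$.

Put $A=1+p^3$, $\kappa=(2+4p^4)A$ and $R=\kappa^4$. Let $H=\kappa+h_1+\cdots+h_R$, with independent copies of $h$. In the expansion of $E\prod_{j=1}^4H(z_j)$, every term containing some $h_l$ exactly once or twice vanishes. Thus

$$E\prod_{j=1}^4H(z_j)=\kappa^4+\kappa R\sum_{|W|=3}E\prod_{j\in W}h(z_j)+R\,E\prod_{j=1}^4h(z_j).$$

This is always at most $RA$, and it is at most $R(A-\kappa)$ for collinear labels. Let $g_2(z,c)=H(z)/(\kappa+Rp)$ and $b_0=R/(\kappa+Rp)^4$. The value of $g_2$ is at most $b_0A$ in general, and at most $b_0(A-\kappa)$ on collinear labels.

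Finally, mix $g_2$ and $g_1$ in the proportions $1:4p^4Ab_0$. Before normalization, the value on an unpaired survivor is at most $b_0A-2b_0A=-b_0A$. On a paired survivor it is at most $b_0(A-\kappa)+4p^4Ab_0=-b_0A$. All constants depend only on $p$. $\square$

### 4.3. *The doubled array.*

**THEOREM 3.** *Assume (4.1), and let $\varepsilon>0$. There is $C=C(p,m,\varepsilon)$ such that, for every $J\ge1$ and $n\ge CJ^m$, some $n$-point rule satisfies*

$$nV(\hat I)\le\|f-\Pi f\|_2^2+\varepsilon\sigma^2\tag{4.3}$$

*for all square integrable $f(Y,U)$. In particular it is $\varepsilon$-safe. The joint law of its digit vectors is invariant under translations and under permutations of the $J$ positions. Its $U$ values are independent of each other and of the digits.*

PROOF. Fix a small $\eta\in(0,1)$. Let $Q$ be the least power of $p$ that meets the conditions of Lemma 4 and has $C_mQ^{-1/2}\le\eta$. Then $Q=O(J)$. Draw the labels $z_1,\dots,z_J$ without replacement from the nonzero elements of $\mathbb F_Q$.

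Given the labels, a profile and $0<\delta\le1/p$, generate $\Delta\in\mathbb F_p^J$ as follows. Draw $g$, and then draw the components independently with

$$P(\Delta_j=d\mid g)=\frac1p\Big(1+\delta\sum_{c\ne0}g(z_j,c)e_p(-cd)\Big).$$

These are probabilities, and $E(e_p(c\Delta_j)\mid g)=\delta g(z_j,c)$ for $c\ne0$.

For each $v=1,\dots,2m+1$, generate $T_v=\lceil\delta_v^{-v-1/2}\rceil$ such vectors, using the order $v$ profile of Lemma 5 and a value $\delta_v$. Choose $\delta_{2m+1},\dots,\delta_1$ in that order, so small that

$$\exp(2\delta_v^{1/2})\le1+\eta,\qquad\exp(-\beta\delta_v^{-1/2})\prod_{v'>v}2^{T_{v'}}\le\eta.\tag{4.4}$$

All the vectors, called $\Delta^{(1)},\dots,\Delta^{(T)}$, are generated independently given the labels. Their number $T$ does not depend on $J$.

Draw independent uniform $Z_j\in\mathbb F_p$ and independent uniform nonzero $\mu_j\in\mathbb F_p$. For $\xi\in\mathbb F_Q^{\mathcal E}$ and $\iota\in\{0,1\}^T$, define

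$$Y_j(\xi,\iota)=Z_j+\mu_j\Big(\mathrm{Tr}\,P_\xi(z_j)+\sum_{l=1}^T\iota_l\Delta_j^{(l)}\Big).$$

Give each of these $n_0=2^TQ^m=O(J^m)$ points its own independent $U$. Each point has the right distribution, and the stated invariances hold.

Let $\chi_a$ have digit order $w\ge1$, and put $c_j=a_j\mu_j$. On the support of $a$, the pairs $(z_j,c_j)$ form a uniformly random list of length $w$. The sample mean of $\chi_a$ factors over $\xi$ and the $\iota_l$. Hence $n_0$ times its mean square is

$$\Gamma_a=E\Big(Q^m\,1_{\rm survivor}\prod_{l=1}^T\big(1+\mathrm{Re}\,\chi_c(\Delta^{(l)})\big)\Big).$$

Condition on the labels and multipliers, and suppose that the list is a survivor. The factors are then independent and lie in $[0,2]$. A factor from stage $v$ has mean $1+\delta_v^w\times$(the value of its profile). So the product of the means from stage $v$ is at most

- $\exp(T_v\delta_v^{v+1})\le\exp(2\delta_v^{1/2})$, if $v<w$;
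- $\exp(-\beta T_v\delta_v^v)\le\exp(-\beta\delta_v^{-1/2})$, if $v=w$;
- $2^{T_v}$, if $v>w$.

Lemma 4 and (4.4) now give

$$\Gamma_a\le3\eta(1+\eta)^{2m}\quad(w\le2m+1),\qquad\Gamma_a\le(1+\eta)^{2m+2}\quad(w\ge2m+2).$$

Choose $\eta$ so that these bounds are at most $\varepsilon/2$ and $1+\varepsilon/2$.

The shift $Z$ makes the sample means of distinct characters uncorrelated. Given all the digits, the values of $f-E(f\mid Y)$ are independent and centered, so this part of $f$ has gain exactly 1. Thus (4.3) holds for $n_0$ points, with $\varepsilon/2$ in place of $\varepsilon$.

For $n\ge2n_0/\varepsilon$, use $\lfloor n/n_0\rfloor$ independent copies and fill the remaining places with independent points. The extra points add at most $(n_0/n)\sigma^2\le\varepsilon\sigma^2/2$ to $nV(\hat I)$. $\square$

## 5. The optimal variance.

It remains to encode the coordinates by digits.

**THEOREM 4.** *Assume (1.1).*

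*(a) If $m\le2$, there is a safe sequence of symmetric rules with*

$$nV(\hat I)=\sigma^2_{\ge2m+2}+o(1)D(f),\tag{5.1}$$

*uniformly over $f$ with $D(f)<\infty$.*

*(b) For every $m$, and each of the bases (H), (L) and (G), there is a safe sequence of rules with*

$$nV(\hat I)\le\sum_{d\ge2m+2}\|f_d\|_2^2+o(1)\sigma^2,\tag{5.2}$$

*uniformly over $f\in L^2$. In case (L) the rules are symmetric, and they satisfy (5.1) uniformly over multilinear $f$.*

PROOF. (a) Take an odd prime $p$, $J=s$ and $X^j=(Y_j+U_j)/p$, with $U$ uniform on the cube. The rule of Theorem 3 is symmetric for digitwise addition in base $p$. The function $\Pi f$ is the sum of the ANOVA effects of $f^{(p)}$ of order at most $2m+1$. Cell averaging commutes with the ANOVA projections and does not increase norms. Therefore, by (2.1),

$$nV(\hat I)\le\sigma^2_{\ge2m+2}+(p^{-2}+\varepsilon)D(f)/\pi^2.$$

Since $n/s^m\to\infty$, we may let $p\to\infty$ and $\varepsilon\to0$ slowly enough that $n\ge C(p,m,\varepsilon)s^m$. Theorem 1 supplies the reverse inequality.

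(b) Take $p=2$ and give each coordinate $L$ digits $Y_1,\dots,Y_L$ and its own uniform $U$. Thus $J=sL$. Put $k=2m+1$.

On the cube, let $S=\sum_{l\le L}Y_l2^{-l}$ and let the coordinate be $x=S+2^{-L}U$. The resulting rules are symmetric in base 2.

In case (G), let $S=L^{-1/2}\sum_l(2Y_l-1)$, with distribution function $F_L$, and let

$$x=\Phi^{-1}\big((1-U)F_L(S-)+UF_L(S)\big).$$

Then $x$ is standard normal and $S=F_L^{-1}(\Phi(x))$. By the central limit theorem, $F_L^{-1}\circ\Phi$ tends pointwise to the identity. Each moment of $S$ is bounded uniformly in $L$.

In cases (L) and (G), it follows that $\|\psi(S)-\psi(x)\|_2\to0$ as $L\to\infty$, for every polynomial $\psi$. If $\psi$ has degree $d$, then $\psi(S)$ is a combination of characters of digit order at most $d$. On the span of the univariate basis functions of degrees $1,\dots,k$, define

$$\mathcal T\psi=\psi(S)-E\psi(S).$$

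In case (H), let $\mathcal T$ be the identity and $L\ge k$. A wavelet of degree $d$ then depends on only $d$ digits.

In all three cases, given $\eta>0$, we can choose $L$ so that $\mathcal T$ is within $\eta$ of the identity in operator norm. This choice does not depend on $s$.

Let $h=f_1+\cdots+f_k$, with ANOVA effects $h_u$, where $1\le|u|\le k$. Each $\mathcal T^{\otimes u}h_u$ lies in the range of $\Pi$. The difference $h_u-\mathcal T^{\otimes u}h_u$ has norm at most $((1+\eta)^k-1)\|h_u\|_2$. It depends only on the coordinates in $u$ and is centered in each of them, so these differences are orthogonal. Consequently

$$\|f-\Pi f\|_2\le\Big(\sum_{d>k}\|f_d\|_2^2\Big)^{1/2}+\big((1+\eta)^k-1\big)\sigma.$$

Apply Theorem 3, and let $\eta$ and $\varepsilon$ tend to zero slowly. This proves (5.2).

For multilinear $f$, Legendre degree and ANOVA order coincide. Then (5.1) follows from (5.2), (2.1) and Theorem 1. $\square$

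**THEOREM 5.** *Assume (1.1). Then*

$$nR(n,s)\to\frac1{\omega_{2m+2}}$$

*for every $m\ge0$ in the classes (H), (L) and (G), and for $m\le2$ in the classes (S) and (M). In each of these cases the limit is attained by a safe sequence of unbiased equal-weight rules.*

PROOF. The lower bound is Theorem 2. Suppose that $\|f\|\le1$.

In a graded class, $\sum_{d\ge2m+2}\|f_d\|_2^2\le1/\omega_{2m+2}$ and $\sigma^2\le1/\omega_1$. Apply (5.2).

For the Sobolev classes, take a cosine product of order $k$, with frequencies $l_j\ge1$. Its squared seminorm is $\pi^2\sum l_j^2$ in (S), and $\omega_k\prod l_j^2$ in (M). Each is at least the corresponding $\omega_k$, so $\sigma^2_{\ge2m+2}\le1/\omega_{2m+2}$. In (S) we have $D(f)\le1$. In (M), the inequality $\sum l_j^2\le k\prod l_j^2$ gives

$$D(f)\le\pi^2\max_kk(\gamma/\pi^2)^k<\infty.$$

Apply (5.1). $\square$

**REMARK 1.** For the class (S) with $m\ge3$, the risk is still determined within a factor $\pi^2/8<1.24$. The normalized Legendre polynomials diagonalize the form $\int_0^1x(1-x)\psi'(x)^2dx$, with eigenvalues $d(d+1)\ge2d$. Since $x(1-x)\le1/4$, this gives $\sum_dd\|f_d\|_2^2\le D(f)/8$. Theorem 2 and (5.2) now yield

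$$\frac1{\pi^2(2m+2)}\le\liminf nR(n,s)\le\limsup nR(n,s)\le\frac1{8(2m+2)}.$$

## 6. Example.

Consider

$$f(X)=\prod_{j=1}^s\Big(1+\sqrt{12/s}\,\big(X^j-\tfrac12\big)\Big).$$

Each ANOVA effect is a multiple of the multilinear test integrand of Owen (1997), and $\sigma_u^2=s^{-|u|}$. The total variance at order $k$ tends to $1/k!$. Also $D(f)\le12e$ for all $s$.

Take a scrambled $(\lambda,0,m,s)$-net in a prime power base $b$ with $s\le b\le2s$. Let $\lambda\to\infty$ and $\lambda/b\to0$, so that $n=\lambda b^m$ satisfies (1.1). By equation (2.3) of Owen (1997), the gain for the coarsest component of an effect of order $k$ is

$$(b-1)^{-k}\sum_{l=0}^k\binom kl(-1)^{k-l}\max(b^l,\lambda b^m).$$

This is zero for $k\le m$ and tends to 1 for $k>m$. The finer components carry a vanishing share of the variance of $f$, and all gains are at most $1+e$. Hence the net has $nV(\hat I)\to\sum_{k\ge m+1}1/k!$.

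By Theorems 1 and 4(b), the least limit for a safe sequence of symmetric rules is $\sum_{k\ge2m+2}1/k!$. The table shows the limiting values of $nV(\hat I)$.

| $m$ | Monte Carlo | Scrambled net | Best safe symmetric rule |
|---|---|---|---|
| 0 | 1.718 | 1.718 | 0.718 |
| 1 | 1.718 | 0.718 | 0.0516 |
| 2 | 1.718 | 0.218 | 0.00162 |
| 3 | 1.718 | 0.0516 | 0.0000279 |

The multilinear effects also show why Theorem 1 needs safety. Pairing $X$ with $1-X$ removes all of them that have odd order, however large. It also doubles the variance of those that have even order.

## 7. Discussion.

For fixed $s$, optimal randomized rates go back to Bakhvalov (1959). Heinrich, Hickernell and Yue (2004) treat Haar classes, and Ullrich (2017) treats mixed Sobolev classes. These results have constants that depend on $s$. Under (1.1), Monte Carlo already has the optimal order for our classes, so the whole question lies in the constant. Mathé (1995) found an exact minimax error for the unit ball of $L^2$, where there is no smoothness to exploit. Heinrich (2024) shows that adaption can help on some convex symmetric classes, so it matters that Theorem 2 includes adaptive algorithms.

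The view that quasi-Monte Carlo succeeds through low-order effects was developed by Caflisch, Morokoff and Owen (1997). Owen (2002) argued that such structure is necessary for scrambled $(0,m,s)$-nets to succeed. Theorem 1 proves its necessity for every safe sequence of symmetric rules. For $m=0$, the optimal variance (5.1) is the familiar one for Latin hypercube sampling [Stein (1987)]. Sampling from orthogonal arrays of higher strength is due to Owen (1992). Suzuki (2025) gives recent bounds on the largest gain of scrambled digital sequences.

The binary base array is the dual of a BCH code [Bose and Ray-Chaudhuri (1960)]. Its near-binomial weight distribution, which is the content of Lemma 4 for $p=2$, goes back to Sidel'nikov (1971). Victoir (2004) and Kuperberg (2006) used orthogonal arrays and codes to build small formulas that are exact for polynomials. Koepernik, Coxon and Foster (2026) give a recent application. Rao's (1947) bound says that an array of strength $2m+2$ needs of order $s^{m+1}$ rows.

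Those results concern exactness. Theorems 1 and 2 show that, below Rao's order, even a partial reduction at order $2m+2$ is ruled out in the senses stated there. On the constructive side, the base array alone has gain near 1 at order $2m+1$. Adjoining the complement of every row removes that order, but raises the gain at order $2m+2$ to about 2. Weak doubling avoids both losses.

For large alphabets, the linear arrays of strength $t$ obtained from Yekhanin and Dumer (2004) have about $s^{t-2+1/(t-1)}$ rows. Theorem 3 suppresses the orders up to 3 with $O(s)$ points, and the orders up to 5 with $O(s^2)$ points, over every prime alphabet. It does so to any fixed tolerance, though not exactly.

Several devices in the proofs are borrowed. The rank inequality in Theorem 2 is that of Welch (1974). It also underlies the Schur product bounds for deterministic quadrature of Hinrichs, Krieg, Novak and Vybíral (2021) and Krieg and Vybíral (2023). A Gaussian prior concentrated near the boundary of an ellipsoid is the device of Pinsker (1980). That adaption does not help under Gaussian priors is explained in Traub, Wasilkowski and Woźniakowski (1988). The random phases in Lemma 5 follow Fox, Pham and Zhao (2021). Combining a parabola with an argument against three-term relations is an idea from Ruzsa (1993).

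Three questions remain open here. The first is whether (5.1) can be attained for $m\ge3$. The proof for $m=2$ uses the collinearity of paired survivors, and we have no substitute for it at order 6. The second is the behavior of the risk at the steps, where $n$ is proportional to $s^m$. The third is the size of $C(p,m,\varepsilon)$. The factor $2^T$ in our construction is far too large for computation, and the lower bounds give no reason to think that it is needed.
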